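# Sharp thresholds for exact joint optimization of segmentation and appearance on perturbed and random instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a binary segmentation jointly with its color histograms is NP-hard. Nevertheless, the dual decomposition of Vicente, Kolmogorov and Rother certifies a global optimum on many photographs. We give sharp conditions for this behavior in two random models.

In the first, the image is arbitrary and its unary terms receive small independent noise of finite Fisher information. Let $u$ count the pixels whose parametric maxflow breakpoints lie near the optimal multiplier, and assume that the remaining foreground and background each cover a constant fraction of the $n$ pixels. We prove that dual decomposition is exact with probability $1-O(u^{3/2}/n)$, for any number of bins. The threshold $u\approx n^{2/3}$ is optimal among all polynomial-time algorithms: it cannot be raised to $n^{2/3+\varepsilon}$ unless NP = RP, even on grids with unit weights.

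In the second model, a smooth object and its background are colored from random histograms, with a fixed number of bins and a moderately growing boundary weight. Here we obtain an explicit contrast threshold for the unperturbed energy. Below it the duality gap is linear in $n$, but one preprocessing step still yields the exact optimum with probability tending to one.

## 1. Introduction

Interactive segmentation methods such as GrabCut [20] treat the appearance of the foreground and the background as unknown. Vicente, Kolmogorov and Rother [25] showed that, for histogram models, the resulting energy is a submodular function plus a convex function of the foreground area. They applied dual decomposition (DD) to these two parts and computed the best lower bound by parametric maxflow.

Although the problem is NP-hard, their bound was attained on 61% of the test images. The method did poorly on camouflage images, and when the parametric sequence had few breakpoints. This paper asks why the bound should be attained exactly, and whether another efficient algorithm could do substantially better. There are three main results.

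- **Exactness (theorem 4.1).** Take any image and any user input, and add bounded independent noise of finite Fisher information to the unary terms. Call a pixel *unstable* if its breakpoint is within twice the noise amplitude of the optimal multiplier. If $u$ pixels are unstable and each segment has $\Omega(n)$ stable pixels, DD fails with probability $O(u^{3/2}/n)$.
- **Optimality (theorem 5.1).** In the same model, with raised-cosine noise of amplitude at most $1/4$, no polynomial-time algorithm handles all instances with $u\le n^{2/3+\varepsilon}$ unless NP = RP. Under the randomized Exponential Time Hypothesis the same holds for $u\le n^{2/3}\log^4 n$.
- **Camouflage (theorem 6.1).** Let a smooth object inside a bounding box be colored from random histograms, with a fixed number of bins and a boundary weight between $\log^2 n$ and $n^{1/7}$. Then DD succeeds or fails according to the sign of an explicit expression in mutual informations. No noise is added to the energy.

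For orientation, an uncertain band of constant width around a contour has about $\sqrt n$ pixels, well below the threshold. An ambiguous region covering a fixed fraction of the image is above it.

Sec. 2 defines the problem and reviews related work. Sec. 3 expresses failure of DD in terms of breakpoints. Secs. 4 and 5 prove the two sides of the $n^{2/3}$ threshold, and sec. 4.1 shows how to close a small duality gap. Sec. 6 treats random images, with the proof in the Appendix. The paper contains no experiments.

## 2. Problem formulation

Let $V$ be a set of $n$ pixels, partitioned into bins $V_1,\dots,V_K$ of sizes $n_k$. We identify a segmentation with its foreground $X$. The user input is a hard constraint $A\subseteq X\subseteq B$. For a bounding box, $A$ is empty and $B$ is the box. All minima are over feasible sets.

Let $H$ be the binary entropy, with natural logarithms. After the histograms are optimized out, the energy of [25] is, up to a constant,

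$$E(X)=f(X)+h(|X|),\tag{1}$$

$$f(X)=\sum_k n_kH\!\left(\frac{|X\cap V_k|}{n_k}\right)+P(X),\qquad h(m)=-nH(m/n).$$

Here $P(X)$ is the total weight of the neighboring pairs separated by $X$, and weights are nonnegative. The function $f$ is submodular. The function $h$ is convex, with $h'(m)=\log\frac{m}{n-m}$.

**Optimization** By theorem 4.1 of [25], the best bound of the decomposition (1) is

$$\Phi=\max_{\lambda\in\mathbb R}\Big\{\min_X\,[f(X)-\lambda|X|]+\min_{m\in\{0,\dots,n\}}[h(m)+\lambda m]\Big\}\le\min_X E(X).\tag{2}$$

A maximizer in (2) is an *optimal multiplier*, and $\min E-\Phi$ is the *duality gap*. A *parametric solution* is a set that minimizes $f(X)-\lambda|X|$ on an open interval of $\lambda$. DD computes all parametric solutions [9] and returns the best one.

We say that DD **succeeds** if this solution has energy $\Phi$, and is therefore a certified global minimizer. Otherwise DD **fails**. Algorithmic statements assume exact arithmetic; the hardness result holds in the bit model.

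**Related work** Branch-and-mincut [14] is exact over a prescribed set of appearance models, but may take time exponential in $K$. Later methods change the energy [23, 4], improve the local search [22], or estimate the models before segmenting [18]. We know of no earlier bound on the probability that (2) is attained.

The breakpoint structure used below is classical [24, 8], as is the optimality of each parametric solution for its own area [15]. Our noise model is that of smoothed analysis [21, 2]; random unary terms also occur in Perturb-and-MAP [17]. Related analyses of other relaxations concern stable Potts instances [12] and dual decomposition for random two-stage packing programs [7].

## 3. Rewriting the bound via breakpoints

A *marginal* of a set function $g$ is a difference $g(X\cup\{p\})-g(X)$ with $p\notin X$ and both sets feasible. The following comparison principle is due to Topkis [24].

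**Lemma 3.1.** *Let $g$ be submodular, and let all marginals of $g'-g$ be negative. Then every minimizer $X$ of $g$ is contained in every minimizer $X'$ of $g'$.*

*Proof.* We have $g(X\cup X')-g(X')\le g(X)-g(X\cap X')\le0$. If $X\not\subseteq X'$, this gives $g'(X\cup X')<g'(X')$, a contradiction. □

Consequently each pixel has a *breakpoint* $\mu_p$. It belongs to every minimizer of $f(X)-\lambda|X|$ when $\lambda>\mu_p$, and to none when $\lambda<\mu_p$. We set $\mu_p=-\infty$ on $A$ and $\mu_p=+\infty$ outside $B$. By continuity, the smallest and largest minimizers at $\lambda$ are $\{\mu_p<\lambda\}$ and $\{\mu_p\le\lambda\}$.

Let $\lambda_1\le\dots\le\lambda_n$ be the sorted breakpoints, with $\lambda_0=-\infty$ and $\lambda_{n+1}=+\infty$. If $f'$ is submodular and all marginals of $f'-f$ lie in $[t,t']$, lemma 3.1 gives

$$\mu_p+t\le\mu'_p\le\mu_p+t',\qquad \lambda_m+t\le\lambda'_m\le\lambda_m+t'.\tag{3}$$

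Next put $\delta_m=h(m)-h(m-1)$, with $\delta_0=-\infty$ and $\delta_{n+1}=+\infty$. The area $m$ minimizes $h(m)+\lambda m$ exactly when the real number $\lambda$ lies in

$$I_m=[-\delta_{m+1},-\delta_m].$$

The superdifferential of the first term of (2) at $\lambda$ is $-[\#\{\mu_p<\lambda\},\#\{\mu_p\le\lambda\}]$. That of the second is the convex hull of $\{m:\lambda\in I_m\}$. Both intervals have integer endpoints, so $\lambda$ is optimal if and only if

$$\lambda\in[\lambda_m,\lambda_{m+1}]\cap I_m\quad\text{for some }m.\tag{4}$$

Call the area $m$ **blocked** if $\lambda_m=\lambda_{m+1}\in I_m$. This common value is then an optimal multiplier.

**Lemma 3.2.**

*(a) If DD fails, some area is blocked. Conversely, DD fails if $\lambda_m=\lambda_{m+1}$ lies in the interior of $I_m$ for some $m$.*

*(b) Let $m$ be blocked and $A\subseteq A'\subseteq B'\subseteq B$. Suppose that $\mu_p<\lambda_m$ on $A'$ and $\mu_p>\lambda_m$ outside $B'$. Then $|A'|<m<|B'|$, and $m$ is also blocked under the constraint $A'\subseteq X\subseteq B'$.*

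*Proof.* (a) Take $\lambda$ and $m$ as in (4). If $\lambda_m<\lambda_{m+1}$, the $m$ pixels with the smallest breakpoints form a parametric solution. It attains both minima in (2), so DD succeeds. For the converse, a set of energy $\Phi$ must attain both minima at $\lambda_m$, and so has area $m$. No parametric solution has this area.

(b) All minimizers at $\lambda_m$ satisfy the new constraint, so the smallest and the largest are unchanged. Their areas are at most $m-1$ and at least $m+1$. □

The lemma determines exactly how often DD fails as a ballooning term $t|X|$ varies.

**Theorem 3.3.** *For every image and user input, the set of $t\in\mathbb R$ for which DD fails on $E(X)+t|X|$ has Lebesgue measure*

$$\sum_{m:\ \lambda_m=\lambda_{m+1}\in\mathbb R}|I_m|\ \le\ 2+2\log n .$$

*Proof.* The new breakpoints are $\lambda_m+t$. Up to finitely many points, the failure set is therefore the union of the intervals $I_m-\lambda_m$ over the indicated $m$. Their interiors are disjoint, because $\lambda_m$ is nondecreasing in $m$ while $I_m$ moves to the left. Their total length is at most $\delta_n-\delta_1=2nH(1/n)\le2+2\log n$. □

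When both segments have $\Omega(n)$ pixels, $|I_m|=O(1/n)$. A jump of $s$ pixels in the parametric sequence then causes failure for a set of $t$ of measure $O(s/n)$.

## 4. Exactness under small perturbations

We now replace $f(X)$ by $f(X)+\xi(X)$, where $\xi(X)=\sum_{p\in X}\xi_p$. The $\xi_p$ are independent, with a common absolutely continuous density $\varphi$ supported in $[-\tau,\tau]$. Let $J=\int(\varphi')^2/\varphi$ be its Fisher information. An example is the *raised cosine* $\varphi(z)=\tau^{-1}\cos^2(\pi z/2\tau)$, for which $J=\pi^2/\tau^2$.

Fix an optimal multiplier $\lambda^*$ of the unperturbed energy. A pixel is *stable foreground* if $\mu_p<\lambda^*-2\tau$, *stable background* if $\mu_p>\lambda^*+2\tau$, and *unstable* otherwise. Denote the numbers of such pixels by $a$, $b$ and $u$. They can be read off from one run of DD. Constrained pixels are always stable, so for a trimap $u$ is at most the size of the unlabeled band.

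**Theorem 4.1.** *For every image, choice of bins, nonnegative weights and user input with $a,b>0$,*

$$\Pr[\text{DD fails on }E+\xi]\ \le\ \frac{\sqrt J}{2}\,u^{3/2}\Big(\frac1a+\frac1b\Big).$$

*In particular, for fixed noise with $J<\infty$ and $a,b=\Omega(n)$, DD succeeds with probability $1-o(1)$ whenever $u=o(n^{2/3})$.*

*Proof.* Let $\lambda'_m$ be the perturbed breakpoints, and let $m^*$ satisfy (4) for $\lambda^*$. Suppose that DD fails. Then some $m$ is blocked in the perturbed instance; put $\lambda'=\lambda'_m=\lambda'_{m+1}$.

We claim that $|\lambda'-\lambda^*|\le\tau$. If $m\le m^*$, then (3) gives $\lambda'\le\lambda_{m^*}+\tau\le\lambda^*+\tau$. If $m>m^*$, then $\lambda'\le-\delta_m\le-\delta_{m^*+1}\le\lambda^*$. The lower bound is symmetric.

Let $A'$ be the stable foreground and $B'$ the complement of the stable background. By (3) and the claim, the perturbed breakpoints are below $\lambda'$ on $A'$ and above $\lambda'$ outside $B'$. Let $T_m(\xi)$ be the $m$-th breakpoint of $f+\xi$ under the constraint $A'\subseteq X\subseteq B'$. Lemma 3.2(b) gives

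$$\Pr[\text{failure}]\le\sum_{a<m<a+u}\Pr[T_m(\xi)\in I_m].\tag{5}$$

The sets $A'$ and $B'$ are deterministic, so $T_m$ depends only on the noise at the $u$ unstable pixels. From now on $\xi$ denotes this $u$-dimensional vector. We have $T_m(\xi+t\mathbf 1)=T_m(\xi)+t$. Hence, for every $y$ and $t>0$,

$$\Pr[y<T_m(\xi)\le y+t]=\Pr[T_m(\xi)\le y+t]-\Pr[T_m(\xi+t\mathbf 1)\le y+t].$$

The right side is at most the total variation distance between $\xi$ and $\xi+t\mathbf 1$. Integrating the derivative of the product density along $\mathbf 1$ bounds this distance by

$$\frac t2\,\mathbb E\Big|\sum_p\frac{\varphi'}{\varphi}(\xi_p)\Big|\le\frac t2\sqrt{uJ},$$

since the summands are independent with mean zero and variance $J$. Thus $T_m$ has density at most $\frac12\sqrt{uJ}$. The intervals in (5) have total length at most

$$h'(a+u)-h'(a)=\log(1+u/a)+\log(1+u/b)\le u/a+u/b.\qquad\square$$

Bounding fluctuations by a small shift of all random inputs is a standard device in disordered systems [1, 5]. Here it is combined with the fact that the failure windows have small total length.

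**Related models** The proof applies to any submodular $f$ and any convex $h$, including convex penalties on the area. The factor $u/a+u/b$ is then replaced by $\delta_{a+u}-\delta_{a+1}$. It also applies to unbounded noise, such as Gaussian or logistic noise, if every unconstrained pixel is counted as unstable.

### 4.1. Closing a small duality gap

A failure of DD can be repaired efficiently when the gap is small, however many pixels are unstable. In this subsection $f$, $E$ and $\Phi$ include the noise.

Let $\lambda=\lambda_m$ for a blocked area $m$. Define the *excess* $e(X)$ as $f(X)-\lambda|X|$ minus its minimum, so that $E(X)\ge\Phi+e(X)$. List the segmentations in order of excess by Lawler's method [13], using at most $n$ minimum cuts for each. Stop as soon as $\Phi+e(X)$ exceeds the best energy seen. This finds and certifies a global minimizer.

**Theorem 4.2.** *Let the $\xi_p$ be independent with densities at most $\rho$, and fix $g,\eta>0$. With probability at least $1-\eta$, either the duality gap exceeds $g$, or the search lists at most*

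$$1+\frac1\eta\Big(2+\frac{n(1+\log n)}{g}\Big)e^{6\sqrt{\rho gn}}$$

*segmentations.*

*Proof.* Every listed set but the last has excess at most the gap. Also $|\lambda|\le1+\log n$. Cover this range by a fixed grid of spacing $2g/n$. A set with excess at most $g$ at $\lambda$ has excess at most $2g$ at the nearest grid point. By Markov's inequality, it suffices to show that for a fixed multiplier the family $\mathcal F$ of sets with excess at most $2g$ has expected size at most $e^{6\sqrt{\rho gn}}$.

A set $T$ is *shattered* if all its subsets have the form $X\cap T$ with $X\in\mathcal F$. Pajor's lemma [16] states that $|\mathcal F|$ is at most the number of shattered sets.

Fix $T$ with $|T|=j$, and condition on the noise outside $T$. The minimum of $f(X)-\lambda|X|$ subject to $X\cap T=Y$ has the form $C(Y)+\xi(Y)$, where $C$ is now fixed. If $T$ is shattered, these $2^j$ values lie within $2g$ of each other.

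Suppose this happens for two noise vectors $\xi,\xi'$ on $T$. Comparing $Y=\{p:\xi_p>\xi'_p\}$ with $T\setminus Y$ gives $\|\xi-\xi'\|_1\le4g$. All such vectors therefore lie in one $\ell_1$ ball, of volume $(8g)^j/j!$. Hence

$$\mathbb E|\mathcal F|\le\sum_j\frac{(8\rho gn)^j}{(j!)^2}\le e^{2\sqrt{8\rho gn}}.\qquad\square$$

Suppose that at most $s$ pixels share the breakpoint $\lambda$ and $\Omega(n)$ breakpoints lie on each side of it. The set $\{\mu_p<\lambda\}$ then shows that the gap is $O(s^2/n)$. For fixed noise, failures at such jumps with $s=O(\log n)$ are thus repaired in polynomial time with high probability.

Bounds of the form $e^{O(\sqrt{n\cdot\text{gap}})}$ are known for random integer linear programs [6, 3], and near-optimal solutions of perturbed problems are counted in [2, 19]. The argument above allows an arbitrary objective.

## 5. Hardness above the threshold

We now show that the exponent $2/3$ cannot be improved by changing the algorithm.

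We use Minimum Bisection: split the $M$ vertices of a graph into equal halves, cutting as few edges as possible. It is NP-hard [10]. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT with $v$ variables has no bounded-error algorithm with running time $2^{o(v)}$. By sparsification [11] and the standard linear-size reductions through Max-Cut, it excludes time $2^{o(M)}$ for Minimum Bisection.

**Theorem 5.1.** *Fix raised-cosine noise with rational $\tau\in(0,1/4]$. Consider square 4-connected images with unit weights, a bounding box as the only input, any number of bins, and $a,b\ge n/10$. Suppose that a randomized polynomial-time algorithm finds a minimizer of $E+\xi$ with probability at least $n^{-O(1)}$ on every such image with $u\le u_0(n)$.*

*(a) If $u_0(n)=n^{2/3+\varepsilon}$ for some $\varepsilon>0$, then NP = RP.*

*(b) If $u_0(n)=n^{2/3}\log^4n$, then the randomized ETH is false.*

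*Proof.* Let $G$ have $M$ vertices, with $M$ large and even. For (a), assume $\varepsilon<1/3$ and take a square $n=\Theta(M^{4/\varepsilon})$. For (b), take a square $n$ with $\log n=\Theta(M^{0.95})$. Put

$$q=\lceil2M^2(n\log n)^{2/3}\rceil,\qquad c=\Big\lfloor\frac{q^2}{nM^2}\Big\rfloor,\qquad m_0=\frac n{1+e^2}.$$

In both cases $Mq\le u_0(n)=o(n)$, $cM=o(q)$ and $c>M\sqrt q\log n$. Note that $h'(m_0)=-2$.

*The image.* Each vertex $i$ has a bin $V_i$ of $q$ pixels. There is also an object bin $V_{\rm obj}$ of $\lfloor m_0\rfloor-Mq/2$ pixels, and a background bin $V_{\rm bkg}$ containing everything else. We use two kinds of gadgets.

- For each edge $ij$ of $G$, create $c$ squares of size $2\times2$, with the left column in $V_i$ and the right column in $V_j$. Surround them by background pixels.
- Each remaining pixel of $V_i$ stands alone, with one object neighbor and three background neighbors.

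Pack the gadgets in disjoint $4\times4$ cells in the upper rows of a box of width $\sqrt n-2$. Fill the rows below them with the remaining object pixels. Then $|B\setminus V_{\rm obj}|$ and $P(V_{\rm obj})$ are $O(Mq+\sqrt n)=o(n)$. In particular, $\delta_m=-2+o(1)$ for $|V_{\rm obj}|\le m\le|B|+1$.

*The two large bins.* Suppose that $X$ misses $j\ge1$ object pixels. Then

$$f(X\cup V_{\rm obj})-f(X)\le\min\{4j,P(V_{\rm obj})\}-j\log(|V_{\rm obj}|/j)\le j/4.\tag{6}$$

For $j\le e^{-4}|V_{\rm obj}|$ the middle expression is nonpositive, and otherwise $P(V_{\rm obj})=o(j)$. If $X$ contains $j\ge1$ pixels of $V_{\rm bkg}$, then $j=o(n)$, and

$$f(X)-f(X\setminus V_{\rm bkg})\ge j\log(|V_{\rm bkg}|/j)-4j\ge4j.\tag{7}$$

So the breakpoints are at most $1/4$ on $V_{\rm obj}$ and at least $4$ on $V_{\rm bkg}$.

In (4) we have $m\le|B|$, so $\lambda^*\ge2-o(1)$. This forces $m\ge|V_{\rm obj}|$, and hence $\lambda^*=2+o(1)$. Both large bins are therefore stable, and the image belongs to the class in the theorem.

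Let $X$ minimize $E+\xi$. By (6), adding $j$ missing object pixels changes the energy by at most $(1/4+\tau-2+o(1))j<0$. So $X\supseteq V_{\rm obj}$. Then (7) shows in the same way that $X$ avoids $V_{\rm bkg}$.

*The vertex bins.* With these labels fixed, adding a pixel of a vertex bin to $X$ raises the cost of its edges to the two large bins by exactly 2. We absorb this cost in

$$\psi(m)=h(m)+2m-h(m_0)-2m_0\ \ge\ 2(m-m_0)^2/n,$$

whose slope is $o(1)$ on the remaining range of areas.

Suppose that $X$ splits $V_i$, and switch the $r\le q/2$ pixels with the minority label. The entropy term decreases by $qH(r/q)\ge r\max\{2\log2,\log(q/r)\}$. The other terms increase by at most

$$(\tau+o(1))\,r+\min\{2r,3cM\}.$$

If $r\le e^{-3}q$, the decrease is at least $3r$. Otherwise $3cM=o(r)$. In both cases the energy drops, so $X$ splits no vertex bin.

*The reduction.* Thus $X$ corresponds to a vertex set $Y$ that minimizes

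$$2c\cdot\mathrm{cut}_G(Y)+\psi\big(\lfloor m_0\rfloor+q(|Y|-M/2)\big)+\sum_{i\in Y}\xi(V_i).$$

By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ every $|\xi(V_i)|$ is at most $\sqrt q\log n$. The last term then varies by less than $c$ over all $Y$.

For a bisection, the first two terms total at most $cM^2/2+1$. For any other set, the second term alone is at least $2(q-1)^2/n\ge\frac32cM^2$. So $Y$ is a bisection. All bisections have the same second term, and an extra cut edge costs $2c$. Hence $Y$ is a minimum bisection.

Any polynomial number of digits of the noise can be sampled with exponentially small error. Repeat the assumed algorithm $n^{O(1)}$ times with fresh noise, and keep the best bisection found. This solves Minimum Bisection with one-sided error, in time polynomial in $M$ in case (a) and $2^{o(M)}$ in case (b). □

The two proofs balance the same quantities. When $u$ pixels move together, the slope of the area term changes by about $u/n$, while their average noise is about $u^{-1/2}$. These agree at $u=n^{2/3}$.

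## 6. Images drawn from the model

We now drop the noise $\xi$ and let the image itself be random.

Fix $K\ge2$, a rectangle of area $\beta<1$ in the unit square, and a compact region of area $\alpha>0$ with $C^2$ boundary in the interior of the rectangle. On the $\sqrt n\times\sqrt n$ grid they define the box $B$ and the object $S$. The grid is 4-connected, with a common weight $w$ satisfying

$$\log^2n\le w\le n^{1/7}.$$

A pair $\theta=(\theta^0,\theta^1)$ of distributions on the bins is drawn from any fixed density. Pixels are then colored independently, from $\theta^1$ in $S$ and from $\theta^0$ elsewhere.

For a uniform point of the square, let $\mathcal I_S$ and $\mathcal I_B$ be the mutual informations between its color and its membership in the object and in the box, respectively. Let $d(\cdot\|\cdot)$ be the binary relative entropy. Define

$$\Gamma(\theta)=\mathcal I_S-\max\Big\{\log\frac1{1-\alpha},\ \ \mathcal I_B+d(\beta\|\alpha)\Big\}.\tag{8}$$

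The two terms in the maximum represent the two competitors of the object: the empty set and the whole box.

**Preprocessing** Tile the grid with rectangular blocks whose sides lie between $\ell=\lceil(\log n)^{2/3}\rceil$ and $2\ell$. Mark a block if one of its bin frequencies differs by more than $(\log n)^{-1/13}$ from the corresponding frequency outside the box. Let $\hat S$ be the union of the marked blocks. Constrain every pixel farther than $w\log^3n$ from the boundary of $\hat S$ to its label in $\hat S$.

**Theorem 6.1.** *In this model, the following hold as $n\to\infty$.*

*(a) The probability that $\Gamma(\theta)>0$ and DD fails tends to zero.*

*(b) For every fixed $\theta$ with $\Gamma(\theta)<0$, the duality gap is $\Omega(n)$ with probability tending to one.*

*(c) With probability tending to one, DD after preprocessing returns a global minimizer of the original bounding box problem.*

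The Appendix contains the proof. Parts (a) and (b) give camouflage a precise meaning in this model. They also expose a limitation of the bound. Since $\mathcal I_S\le\log2$, DD fails for objects covering more than half of the image, however distinct their colors are. In part (c), the certificate from DD concerns the constrained problem; optimality for the original problem holds with high probability.

## 7. Conclusions and future work

For perturbed energies with a linear number of stable pixels in each segment, dual decomposition is exact up to about $n^{2/3}$ unstable pixels. Under the randomized ETH, no polynomial-time method improves this worst-case range by more than a polylogarithmic factor. For the random images of sec. 6, success is decided by the sign of (8).

Two questions remain open. The first is the threshold when noise enters the pairwise weights instead of the unary terms. The second is whether theorem 6.1 extends to a constant boundary weight and a growing number of bins. Theorem 4.2 may be useful there, since it tolerates many small jumps.

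## Appendix: Proof of theorem 6.1

Let $U$ be the set of pixels within distance $w\log^2n$ of the boundary of $S$. Put $A'=S\setminus U$ and $B'=S\cup U$. In this appendix $u=|U|$, $a=|A'|$ and $b=n-|B'|$. These quantities are deterministic, and $u=O(n^{9/14}\log^2n)$.

A block is *mixed* if it contains an endpoint of an edge cut by $S$, and *pure* otherwise. An image is *regular* if, in every pure block and in $V\setminus B$, all bin frequencies are within $(\log n)^{-1/12}$ of their expectations given $\theta$. By Hoeffding's inequality, the image is regular with probability $1-o(1)$.

The first lemma confines the relevant minimizers to the band $U$. The second replaces the noise of theorem 4.1 by the randomness of the histograms. We write $k(p)$ for the bin of $p$.

**Lemma A.1.** *Fix $\theta^0\ne\theta^1$ with positive entries. There is $\tau>0$ with the following property for regular images and large $n$. Suppose that $|c_k-\log(\theta^0_k/\theta^1_k)|\le2\tau$ for all $k$, and that $X$ minimizes*

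$$L(Y)=P(Y)+\sum_{p\in Y}c_{k(p)}$$

*under hard constraints satisfied by $S$. Then $X\triangle S\subseteq U$.*

*Proof.* The mean of $\log(\theta^0_k/\theta^1_k)$ is negative under $\theta^1$ and positive under $\theta^0$. So for small $\tau$ there is $\gamma>0$ such that the average of $c_{k(p)}$ is at most $-\gamma$ on pure blocks in $S$, and at least $\gamma$ on the other pure blocks.

For $i\ge1$, let $R_i$ be the union of the blocks at distance at least $i$ from all mixed blocks in the block adjacency graph. Let $e_i$ count the blocks of $R_i$ that meet $X\triangle S$. Change $X$ to agree with $S$ on $R_i$; the result is feasible.

A block that was entirely wrong saves at least $\gamma\ell^2$. A block that was partly wrong contained a cut edge, and saves at least $w-O(\ell^2)\ge\gamma\ell^2$. Every newly cut edge leaves $R_i$ from a changed block of $R_i\setminus R_{i+1}$, and each block has at most $8\ell$ outgoing edges. Optimality of $X$ gives

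$$\gamma\ell^2e_i\le8\ell w\,(e_i-e_{i+1}).$$

Thus $e_{i+1}\le(1-\gamma\ell/8w)\,e_i$, and $e_i=0$ for some $i=O(w\log n/\ell)$. So $X\triangle S$ lies within distance $O(w\log n)$ of the boundary of $S$. □

**Lemma A.2.** *With probability $1-o(1)$ over $\theta$ and the image, no area is blocked under the constraint $A'\subseteq X\subseteq B'$.*

*Proof.* By absolute continuity we may assume that $\theta$ is uniform. The constrained instance is determined by a *state*, consisting of the colors in $U$ and the bin counts $(a_k)$ of $A'$ and $(b_k)$ of $V\setminus B'$.

*A monotone direction.* Fix $\theta^0\ne\theta^1$ with positive entries. Choose $v\in\mathbb R^K$ with $\sum_k\theta^1_kv_k=0$ and $\sum_k\theta^0_kv_k=-1$. The vectors $\Delta^1_k=\alpha\theta^1_kv_k$ and $\Delta^0_k=(1-\alpha)\theta^0_k(v_k+1)$ each sum to zero, and

$$\frac{\Delta^0_k}{(1-\alpha)\theta^0_k}-\frac{\Delta^1_k}{\alpha\theta^1_k}>0\quad\text{for all }k.\tag{9}$$

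By rational approximation and scaling we may take them to be integer vectors with these properties. Inequality (9) then holds uniformly on a closed ball $\mathcal N'$ of positive pairs around $\theta$. Let $\mathcal N$ be the open ball of half the radius. Countably many such balls cover almost all pairs, so it suffices to treat the event $\theta\in\mathcal N$.

A *step* adds $(\Delta^1,\Delta^0)$ to the count vectors and keeps the colors in $U$. If bin $k$ has $r$ foreground and $s$ background pixels, its entropy term has marginal $\int_0^1\log\frac{s-x}{r+x}\,dx$. While the normalized counts lie in $\mathcal N'$, a step increases this marginal by

$$\Delta^0_k/b_k-\Delta^1_k/a_k+o(1/n)=\Omega(1/n).$$

By (3), a step increases every finite $\lambda_m$ by $\Omega(1/n)$.

Call a state *bad* if it has a blocked area and its normalized counts lie in $\mathcal N'$. There are fewer than $u$ candidate areas, each with $|I_m|=O(1/n)$, and $\mathcal N'$ is convex. Hence every line of states connected by steps contains $O(u)$ bad states.

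*The distribution along a line.* Let $u^1_k$ and $u^0_k$ count color $k$ in $U\cap S$ and $U\setminus S$. Integrating over $\theta$ shows that the probability of a state is proportional to

$$\prod_k\frac{(a_k+u^1_k)!}{a_k!}\cdot\frac{(b_k+u^0_k)!}{b_k!}.\tag{10}$$

Call a state *typical* if its normalized counts lie in $\mathcal N'$ and, for all $k$,

$$\Big|\frac{u^1_k}{a_k}-\frac{|U\cap S|}{a}\Big|+\Big|\frac{u^0_k}{b_k}-\frac{|U\setminus S|}{b}\Big|\le\frac{\sqrt u\log n}{n}.$$

Given $\theta\in\mathcal N$, the state is typical with probability $1-o(1)$, by Chebyshev's inequality.

Put $R=\lceil u\log n\rceil$, and take $j\le R$ steps from a typical state. The logarithm of the factor of (10) involving $a_k$ changes by

$$\sum_{i=1}^{u^1_k}\log\Big(1+\frac{j\Delta^1_k}{a_k+i}\Big)=j\Delta^1_k\frac{u^1_k}{a_k}+O(R^2u/n^2),$$

and similarly for $b_k$. Since $\Delta^1$ and $\Delta^0$ sum to zero, the total change is

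$$O\big(R\sqrt u\log n/n+R^2u/n^2\big)=o(1).$$

So each typical bad state is followed by $R$ states of at least half its probability. Any state is reached in this way from $O(u)$ bad states. The typical bad states therefore have total probability $O(u/R)=o(1)$. □

**The limiting energy** Fix $\theta$ and assume that the image is regular. Put $\pi=\alpha\theta^1+(1-\alpha)\theta^0$ and $\lambda^\circ=\log\frac{1-\alpha}\alpha$. On $[0,\alpha]\times[0,\beta-\alpha]$ define the concave function

$$F(y,z)=\sum_k\pi_kH\Big(\frac{y\theta^1_k+z\theta^0_k}{\pi_k}\Big).$$

Suppose that $P(X)=O(n)$. The blocks split by $X$ cover at most $4\ell^2P(X)/w=o(n)$ pixels, and the mixed blocks also cover $o(n)$ pixels. By regularity,

$$f(X)=nF(y,z)+P(X)+o(n),\qquad y=|X\cap S|/n,\quad z=|X\setminus S|/n.\tag{11}$$

Comparison with the empty set shows that (11) applies to all minimizers of $E$, and to all minimizers of $f(X)-\lambda|X|$ for bounded $\lambda$. The sets $\emptyset$, $S$ and $B$ have $P=o(n)$.

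Write $F_\lambda(y,z)=F(y,z)-\lambda(y+z)$. We have $F(\alpha,0)=H(\alpha)-\mathcal I_S$ and $F(\alpha,\beta-\alpha)=H(\beta)-\mathcal I_B$, so (8) reads

$$\Gamma=\min\{F_{\lambda^\circ}(0,0),\,F_{\lambda^\circ}(\alpha,\beta-\alpha)\}-F_{\lambda^\circ}(\alpha,0).$$

The quantity $H(y+z)-F(y,z)$ is the mutual information between the color and a label that is independent of the color given membership in $S$. By the data processing inequality,

$$H(y+z)-F(y,z)\le\mathcal I_S.\tag{12}$$

If $\theta^0\ne\theta^1$, strict concavity of entropy shows that equality requires the label to determine membership in $S$. Since $\beta<1$, this happens only at $(\alpha,0)$.

**Part (b)** By (11) and (12), $\min E\ge-n\mathcal I_S-o(n)$. Let $T\in\{\emptyset,B\}$ attain the minimum in $\Gamma$, and fix a small $\eta>0$. In (2), bound the first minimum by the average of its objective at $S$ and $T$, with weights $1-\eta$ and $\eta$. Bound the second by linear interpolation at the averaged area. The terms in $\lambda$ cancel. Since $H'(\alpha)=\lambda^\circ$, we obtain

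$$\Phi\le n\big(-\mathcal I_S+\eta\Gamma+O(\eta^2)\big)+o(n).$$

For $\Gamma<0$ this gives a gap of $\Omega(n)$.

**Part (a)** Almost surely $\theta^0\ne\theta^1$ and all entries are positive. Suppose that $\Gamma>0$. Since $F$ is a sum of concave functions of nonnegative linear forms,

$$F(\alpha,0)+F(0,\beta-\alpha)\ge F(0,0)+F(\alpha,\beta-\alpha).$$

So $F_{\lambda^\circ}$ is strictly smaller at $(\alpha,0)$ than at the other three corners. After decreasing the $\tau$ of lemma A.1, the same holds for all $F_\lambda$ with $|\lambda-\lambda^\circ|\le\tau$. By concavity, $(\alpha,0)$ is their unique minimizer.

For these $\lambda$, (11) shows that every minimizer $X$ of $f(X)-\lambda|X|$ satisfies $|X\triangle S|=o(n)$. Replace the concave bin terms by their tangents at $X$. This gives an upper bound that is exact at $X$, so $X$ minimizes $L$ with

$$c_k=\log\frac{|V_k\setminus X|}{|V_k\cap X|}-\lambda=\log\frac{\theta^0_k}{\theta^1_k}+\lambda^\circ-\lambda+o(1).$$

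Lemma A.1 now yields

$$\mu_p\le\lambda^\circ-\tau\ \text{ on }A',\qquad\mu_p\ge\lambda^\circ+\tau\ \text{ outside }B'.\tag{13}$$

Let $m$ be blocked. If $\lambda_m\ge\lambda^\circ+\tau$, then $m\ge a$ by (13), and so $\lambda_m\le-\delta_a=\lambda^\circ+o(1)$, a contradiction. The case $\lambda_m\le\lambda^\circ-\tau$ is excluded symmetrically. By lemma 3.2(b), $m$ is then blocked under the constraint $A'\subseteq X\subseteq B'$. Lemma 3.2(a), lemma A.2 and dominated convergence over $\theta$ complete the proof of (a).

**Part (c)** For a regular image and large $n$, every pure block is marked correctly. As the boundary of the object is $C^2$, the boundaries of $\hat S$ and $S$ are within Hausdorff distance $O(\ell)$. Hence $S$ satisfies the new constraints. The new unconstrained region lies in $B$, contains $U$, and has $o(n)$ pixels.

Every set that is feasible after preprocessing thus has $|X\triangle S|=o(n)$. This was the only consequence of $\Gamma>0$ used in part (a). The same argument therefore shows that DD succeeds after preprocessing with probability $1-o(1)$.

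Finally, let $X^*$ minimize $E$ in the original problem. By (11) and the equality case of (12), $|X^*\triangle S|=o(n)$, so the histograms of $X^*$ and its complement converge to $\theta^1$ and $\theta^0$. A joint optimum also minimizes the energy with its own histograms held fixed. Lemma A.1 then gives $X^*\triangle S\subseteq U$. So $X^*$ remains feasible after preprocessing, and the two problems have the same minimum. □
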